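# SBLP: Spectral Bisection Minimizes Ill-Conditioned Quadratics with a Constant Number of Bits per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fast low-precision training require a word length that grows with the logarithm of the condition number $\kappa$. This paper shows that, for quadratic objectives, the memory per weight need not grow at all. Our algorithm, SBLP, keeps $b$ bits per weight plus a polylogarithmic overhead and writes its answer to a host that it never reads. It reaches any accuracy $\epsilon$ with $\kappa^{1/2+O(\log^2 b/b)}(\kappa/\epsilon)^{o(1)}$ gradient evaluations. The exponent $1/2$ is optimal even with unlimited memory. Any fixed fraction of a bit per weight still gives a cost polynomial in $\kappa$.

## 1. Introduction

An accelerator has little fast memory, and low-precision training is a way of fitting the optimizer into it. The basic theoretical question is how many bits per weight an optimizer must keep in order to be as accurate and as fast as a full-precision one.

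Two quantities appear to force this number up. One is the target accuracy. Yang et al. (2019) addressed it with SWALP, in which the accelerator sends low-precision iterates to a host that averages them. On a quadratic objective, the average converges to the exact optimum for every quantization gap.

The other is the condition number $\kappa$. The SWALP theorem assumes that no overflow occurs, so it does not bound the word length. At a stable step size, its variance estimate confines the iterates only to about $\sqrt\kappa$ grid steps per coordinate, which takes $\frac12\log\kappa$ bits. HALP (De Sa et al., 2018) needs $\log\kappa$ bits or more, and its authors present this as a tradeoff between precision and conditioning. Both agree with the rule of thumb that solving a linear system costs $\log\kappa$ digits.

We show that this rule does not apply to memory. A system with condition number $\kappa$ reduces to two nested systems with condition number $\sqrt\kappa$, one for each half of the spectrum on a logarithmic scale. Each eigenvalue belongs to only one half, so the dimensions of the two systems add up to about the original dimension. Repeating the reduction leaves systems of constant condition number and the same total dimension, and these fit in constant precision. We call the method spectral bisection in low precision (SBLP).

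| Method (fixed accuracy) | Bits per weight | Gradient evaluations |
|---|---|---|
| Heavy-ball or Chebyshev iteration | $O(\log\kappa)$ | $\tilde O(\sqrt\kappa)$ |
| Blockwise repeated squaring | $O(1)$ | $\kappa^{O(\log\log\kappa)}$ |
| **SBLP**, any fixed $\gamma>0$ | $O_\gamma(1)$ | $O_\gamma(\kappa^{1/2+\gamma})$ |
| **SBLP**, any fixed $b>0$ | $b$ | $\kappa^{O_b(1)}$ |

Our contributions are as follows:

- We prove that a number of bits per weight independent of $\kappa$ and $\epsilon$ suffices to minimize every quadratic at nearly the optimal accelerated rate (Theorem 1). We count all working memory, including random seeds, and assume nothing about overflow or the shape of the spectrum.
- We extend the result to the stochastic gradients of the SWALP theorem, with nearly the optimal full-precision sample complexity (Theorem 2).
- We observe that the quadratic assumption cannot be dropped (Proposition 3).

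## 2. Related Works

**Low Precision Training.** Li et al. (2017) bound the error of SGD with stochastically rounded weights. HALP removes the error floor by re-centering around a full-precision model. SWALP removes it for quadratics by averaging, and our one-way host is taken from that paper. ECO (Nikdan et al., 2026) replaces master weights by error feedback through the momentum buffer and converges to a neighborhood of a stationary point.

**Linear Systems in Small Space.** Finite-precision analyses of Krylov methods use logarithmically many bits per coordinate (Musco et al., 2018). Liu et al. (2025) solve systems with polynomially bounded integer entries in polynomial time and $O(d\log d)$ bits, with no assumption on $\kappa$. Recomputation in the style of Savitch (1970) and Barnes et al. (1998) saves memory at a superpolynomial cost, which gives the second row of the table. We use that technique only on circuits of depth $O(\log\log\kappa)$. We know of no earlier method for general positive definite systems that combines $O(d)$ bits with $\mathrm{poly}(\kappa)$ matrix-vector products.

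**Preconditioning and Refinement.** Removing large eigenvalues with a sketch and the Woodbury identity is the idea of Nyström preconditioning (Frangella et al., 2023). Dereziński and Sidford (2025) apply such reductions recursively to save time, and theirs is the closest algorithmic work. Raising the accuracy of a crude solver is classical (Schulz, 1933) and is a standard tool in space-bounded computation (Ahmadinejad et al., 2020). The new ingredient here is a recursion that conserves total dimension while halving $\log\kappa$.

**Lower Bounds.** In high dimension, quadratics require $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations even for randomized algorithms with unlimited memory (see Shamir, 2026). For nonsmooth convex objectives, limiting memory provably increases the number of queries (Marsden et al., 2022).

## 3. Methods

We first explain how to compute with vectors that are too precise to store (Sec 3.1). We then give the reduction (Sec 3.2) and the algorithm (Sec 3.3). Logarithms are base 2, and norms are Euclidean or spectral.

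### 3.1 Quantization

**Memory Model.** We count every bit of read-write memory. A *stored vector* has the block floating point form $2^ez$, with one shared exponent $e$ and an integer vector $z$. We write the entries of $z$ in a self-delimiting code. By concavity of the logarithm, $k$ consecutive entries take $O(k\log(2+\|z\|/\sqrt k))$ bits.

A gradient evaluation takes a stored vector and streams out the gradient one coordinate at a time, truncated to a requested number of digits. Whatever is not stored is lost. As in the analysis of SWALP, the gradient computation is accurate and the restriction is on what is retained. The algorithm may stream vectors to a host, which returns their sum at the end and sends nothing back.

**Routines.** A *routine* $\mathcal F$ is a program that reads a vector $x$ stored by its caller and streams out a vector $\mathcal F(x)$, with $\mathcal F(0)=0$. It is deterministic once the random seeds are fixed. It has *error $\eta$ for a matrix $F$* if
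$$\|\mathcal F(x)-Fx\|\le\eta\|x\|\qquad\text{for all stored }x.$$
A routine need not be linear. Its *cost* is the total number of routine calls in one run.

**Registers.** Fix integers $g,p,m$ with
$$g\ge G_*,\qquad g^2\le p\le g^3,\qquad m=g^6,$$
where $G_*$ is a large absolute constant. Cut the coordinates of $\mathbb R^n$ into $m$ consecutive blocks of size at most $\lceil n/m\rceil$. In a routine with input $x\ne0$, let $\nu$ be the power of two in $(\|x\|/2,\|x\|]$.

A *register* holds one block, rounded to multiples of $\delta=2^{-p-\lceil\log\sqrt n\rceil}\nu$. Rounding all the blocks of a vector changes it by at most $2^{-p}\|x\|$. A register whose norm would exceed $2^p\nu$ *overflows* and is set to zero. A register therefore always occupies $O(p\lceil n/m\rceil)$ bits, far less than one bit per coordinate of $\mathbb R^n$.

We build new routines from given ones. A construction is *light* if, whatever the given routines return, it runs them one at a time, holds $O(\log g)$ registers, and has cost $2^{O(\log^2g)}$. Here a call to a given routine counts as one.

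A *circuit* builds matrices from input matrices by products and two-term linear combinations.

**Lemma 1.** *Let $2^{-p}\le\eta\le2^{-p/2}$. Light constructions give routines with error $2^{O(g\log g)}\eta$ for the following matrices.*

1. *The output of a circuit of depth $O(\log g)$, given routines with error $\eta$ for its inputs, provided that all its coefficients and matrices have norm $2^{O(g)}$.*
2. *The inverse of a symmetric $D$ with $g^{-O(1)}I\preceq D\preceq g^{O(1)}I$, given a routine with error $\eta$ for $D$.*

**Lemma 2.** *Let $I\preceq W\preceq2^gI$ and $2^{-p}\le\eta\le2^{-p/2}$. Suppose $\mathcal W$ has error $\eta$ for $W$ and $\mathcal X$ has error $2^{-2g}$ for $W^{-1}$. A light construction $\mathrm{Refine}(\mathcal X,\mathcal W)$ has error $2^{g+4}\eta$ for $W^{-1}$.*

Lemma 2 lets a low-precision solver serve a caller that needs many more digits. The extra digits are recomputed on demand and are never all in memory.

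### 3.2 Bisecting the Spectrum

In this subsection $h\ge2$ is an even integer and $K=2^{h/2}$. An *outlier* is an eigenvalue larger than 2.

**Lemma 3.** *Let $A$ be $n\times n$ with $I\preceq A\preceq K^2I$, and let $r$ of its eigenvalues exceed $K$. Define*
$$N_1=I+A/K,\qquad R=N_1^{-1},\qquad P=R/K+R^h,\qquad N_2=AP .$$
*Then $A^{-1}=PN_2^{-1}$, and $\frac1{h+1}I\preceq N_j\preceq(K+1)I$ for $j=1,2$. The matrix $N_1$ has $r$ outliers, and $N_2$ has at most $n-r$.*

Next we reduce a system to one whose dimension is about its number of outliers. Let $\Pi_V^\perp$ be the orthogonal projection onto $V^\perp$. We say that $S\in\mathbb R^{n\times\ell}$ *covers* a subspace $V$ if
$$\|S\|\le\tfrac12\qquad\text{and}\qquad\Pi_V^\perp+SS^T\succeq m^{-3}I .$$

**Lemma 4.** *Let $\frac1{h+1}I\preceq N\preceq(K+1)I$, and let $S$ cover the span of its outlier eigenvectors. Define*
$$W=I+S^TNS,\qquad D=N-NSW^{-1}S^TN .$$
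*Then $I\preceq W\preceq KI$, $\frac1{h+2}I\preceq D\preceq2m^3I$, and $N^{-1}=D^{-1}-SS^T$.*

**Lemma 5.** *Let $0<\xi\le1/2$, $n\ge(m\log(1/\xi))^5$ and $\ell\le2n$. There is a random dyadic matrix $S\in\mathbb R^{n\times\ell}$ that covers each fixed subspace of dimension at most $\ell-n/m$ with probability at least $1-\xi$. Its seed length, and the time to compute one entry, are $\mathrm{poly}(m,\log(n/\xi))$.*

It matters that the oversampling is only $n/m$. A constant factor would compound through the recursion and make the memory grow with $\kappa$.

### 3.3 Algorithm

SBLP has integer parameters $G\ge G_*$ and $H\in\{1,G\}$. Let $L\ge0$ be the least integer with $\log\kappa\le2^LH$, and put $h_0=\lceil2^{-L}\log\kappa\rceil\le H$. Level $i\in\{0,\dots,L\}$ handles condition number $2^{h_i}$ and uses
$$h_i=2^ih_0,\qquad g_i=h_i+G,\qquad p_i=h_ig_i^2,\qquad m_i=g_i^6 .$$
Set $\xi=2^{-L}/200$ and $n_0=\lceil m_L\log(1/\xi)\rceil^5$. Each level $i\ge1$ has its own independent seed, drawn once.

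Below, an arrow defines a routine without running it. Brackets denote the constructions of Lemma 1 with the parameters of level $i$.

> **Algorithm 1:** $\mathrm{Invert}_i(\mathcal N,\ell)$, a routine for $N^{-1}$
>
> 1. Let $S$ be the $n\times\ell$ sketch of Lemma 5, generated from the seed of level $i$.
> 2. $\mathcal W\leftarrow[I+S^TNS]$.
> 3. $\mathcal X\leftarrow\mathrm{Refine}(\mathrm{Solve}_{i-1}(\mathcal W),\mathcal W)$.
> 4. $\mathcal D\leftarrow[N-NSXS^TN]$.
> 5. Return $[D^{-1}-SS^T]$.

> **Algorithm 2:** $\mathrm{Solve}_i(\mathcal A)$ on input $y\in\mathbb R^n$, for $i\ge1$ and $n\ge n_0$
>
> Write $h,g,m$ for $h_i,g_i,m_i$, and let $K=2^{h/2}$. For $k=1,\dots,m$:
>
> 1. Set $\ell_1=\max(n_0,\lceil(k+1)n/m\rceil)$ and $\ell_2=\max(n_0,\lceil(m-k+2)n/m\rceil)$.
> 2. $\mathcal R\leftarrow\mathrm{Invert}_i([I+A/K],\ell_1)$ and $\mathcal P\leftarrow[R/K+R^h]$.
> 3. $\mathcal Z\leftarrow\mathrm{Invert}_i([AP],\ell_2)$ and $\mathcal Y\leftarrow[PZ]$.
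> 4. If $\|\mathcal Y(y)\|\le2\|y\|$ and $\|[I-AY](y)\|\le2^{-4g-1}\|y\|$, stream out $\mathcal Y(y)$ and stop.
>
> If no $k$ is accepted, output $0$.

The loop tries each guess $k/m$ for the fraction of eigenvalues above $K$, so the algorithm needs no knowledge of the spectrum.

When $H=G$, the base solver $\mathrm{Solve}_0$ is the heavy-ball method of Polyak (1964) with $O(G)$ bits per coordinate. When $H=1$, it is the construction in part 2 of Lemma 1. The full algorithm refines $\mathrm{Solve}_L$ to the target accuracy, applies it to each block of $-\nabla f(0)$, and sends the results to the host. Appendix E gives the details.

## 4. Convergence Analysis

We state the guarantees for exact gradients (Sec 4.1) and stochastic gradients (Sec 4.2), and then show where they stop (Sec 4.3). Proofs are in the appendix.

### 4.1 Convergence of SBLP for Quadratic Objectives

Let $f(w)=\frac12(w-w^*)^TA(w-w^*)$ on $\mathbb R^d$, scaled so that $I\preceq A\preceq\kappa I$ and $\|w^*\|\le1$. The bound $\kappa\ge2$ is known. For $b>0$ and $0<\epsilon\le1/2$, put
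$$\Lambda=b+1/b+\log(\kappa/\epsilon).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $b>0$ and a suitable choice of $G$ and $H$, SBLP returns $\bar w$ with $\|\bar w-w^*\|\le\epsilon$ with probability at least $0.99$. On every run it uses at most*
$$bd+\mathrm{poly}(\Lambda,\log d)\ \text{ bits of memory}\qquad\text{and}\qquad\kappa^{\gamma(b)}\,2^{C\log^2\Lambda}\ \text{ gradient evaluations},$$
*where*
$$\gamma(b)=\begin{cases}\dfrac12+C\,\dfrac{\log^2b}{b},&b\ge2,\\[2mm]C\log^2(4/b),&b<2.\end{cases}$$
*Its running time is at most $\mathrm{poly}(d,\Lambda)$ times the bound on gradient evaluations.*

For fixed $b$, the factor $2^{C\log^2\Lambda}$ is $(\kappa/\epsilon)^{o(1)}$. The error therefore decays faster than any power of the number of evaluations. Replacing $\epsilon$ by $\epsilon/\kappa$ gives the same result for the objective gap and the gradient norm. If $b$ tends to infinity with $\kappa$, however slowly, the cost at fixed accuracy is $\kappa^{1/2+o(1)}$.

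The host is needed only to hold a high-accuracy answer. At fixed $\epsilon$ the answer fits in $O(1)$ bits per weight, so the whole computation does.

The theorem also applies outside the oracle model. If a rational system is in read-only memory, each gradient coordinate can be computed from a few scalars. So when the entries have $O(\log d)$ bits and $\kappa,1/\epsilon\le\mathrm{poly}(d)$, positive definite systems can be solved in polynomial time with $bd+\mathrm{polylog}(d)$ bits of workspace, for every fixed $b>0$.

### 4.2 Convergence of SBLP with Stochastic Gradients

Now suppose that each evaluation returns an independent unbiased sample with $\mathbb E\|\nabla\tilde f(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$. This is the assumption in Theorem 1 of Yang et al. (2019). For this result only, the algorithm may also read a random tape that is not charged to its memory, as is usual for memory-query tradeoffs.

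**Theorem 2.** *Add $\log(1+\sigma)$ to the definition of $\Lambda$. Under the above assumptions, a variant of SBLP with the memory bound of Theorem 1 achieves $\|\bar w-w^*\|\le\epsilon$ with probability at least $0.9$. Its number of gradient samples is at most*
$$\kappa^{\gamma(b)}\,2^{C\log^2\Lambda}+\Lambda^{C}\,\frac{\sigma^2}{\epsilon^2}.$$

Up to logarithms, the second term is the cost of estimating a mean. For comparison, the SWALP bound at step size $\Theta(1/\kappa)$ needs on the order of $\kappa/\epsilon+(\sigma^2+\kappa^2\delta^2d)/\epsilon^2$ samples, where $\delta$ is its quantization gap. Our proof uses the variance bound at points far from the optimum, because it suppresses noise by raising the shared exponent of a query.

### 4.3 General Strongly Convex Objectives

SBLP never stores an iterate. It uses linearity to assemble gradients from gradients at other points. A standard hidden-bump argument shows that smoothness and strong convexity alone do not allow this.

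**Proposition 3.** *Let $\kappa\ge3$ and let $\epsilon$ be below an absolute constant. Suppose an algorithm with $M$ bits of memory finds the minimizer to within $\epsilon$, with probability at least $0.9$, for every smooth $f$ with $I\preceq\nabla^2f\preceq\kappa I$ and $\|w^*\|\le1$. Then, however many gradients it evaluates,*
$$M\ge\tfrac{d-1}2\log\kappa+d\log(1/\epsilon)-O(d).$$

## 5. Conclusion

For quadratic objectives and a write-only host, neither the accuracy nor the condition number dictates the memory per weight. A constant number of bits brings the exponent of $\kappa$ as close as desired to its full-precision optimum.

This is a complexity result. Its constants are large, it needs accurate gradient arithmetic, and the $b$ bits are an average, since a small fraction of the coordinates is held precisely at any moment. We have not run experiments. It remains open whether a single finite $b$ achieves $\kappa^{1/2+o(1)}$.

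# Appendix

## A. Overview

Sec B proves the two lemmas on routines. Secs C and D prove the three lemmas on matrices. Secs E, F and G prove Theorem 1, Theorem 2 and Proposition 3.

All implied constants are absolute. We take $G_*$ large enough that the finitely many inequalities below of the type $O(g\log g)\le g^2/2$ hold for every $g\ge G_*$. Irrational coefficients are evaluated accurately enough that each rounded coordinate is within $\delta$ of its exact value.

Until the last step of Sec E, "memory" means the entries of stored vectors. The matrices $I$, $S$ and $S^T$ have exact routines that store no vectors.

## B. Proofs for Lemmas 1 and 2

Write $\tau=2^{-p}$. We first construct the two kinds of gates.

**Linear combinations.** For each output block, run $\mathcal F(x)$ and then $\mathcal F'(x)$. Scale and round that block of each stream, add the two in a register, and output the register. Without overflow, the result is within $2\tau\|x\|$ of $\alpha\mathcal F(x)+\alpha'\mathcal F'(x)$.

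**Products.** To apply $FF'$, treat each output block separately, starting with an accumulator register at zero. For $j=1,\dots,m$:

1. Run $\mathcal F'(x)$ and round block $j$ of its stream into a register $u_j$.
2. Run $\mathcal F(u_j)$, round the current output block of its stream, and add it to the accumulator.

Then output the accumulator.

By determinism, every run of $\mathcal F'(x)$ gives the same vector $u$. Suppose there is no overflow. Then $\|\sum_ju_j-u\|\le\tau\|x\|$, and the output is within $m\tau\|x\|$ of $\sum_j\mathcal F(u_j)$. The $u_j$ have disjoint supports, so $\sum_j\|u_j\|\le\sqrt m\,\|\sum_ju_j\|$. If $\mathcal F$ has error $\eta_F$, it follows that
$$\|\text{output}-Fu\|\le\sqrt m\,\eta_F(\|u\|+\tau\|x\|)+(\|F\|+m)\tau\|x\|.\tag{1}$$
This bound does not assume that $\mathcal F'$ is accurate.

Each gate holds $O(1)$ registers and makes at most $2m^2$ calls, one at a time. Every circuit of depth $O(\log g)$ is therefore light.

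**Proof of Lemma 1.** Let $B=2^{O(g)}$, with $B\ge1$, bound all norms and coefficients. Suppose the arguments of a gate have error $\eta'\in[\tau,1]$. Its registers then have norm $O(mB^2)\|x\|<2^p\nu$, so they do not overflow. By the bounds above, the gate has error at most $6mB\eta'$. Induction on the depth gives error
$$(6mB)^{O(\log g)}\eta=2^{O(g\log g)}\eta\le1,$$
which proves part 1.

For part 2, suppose $g^{-c}I\preceq D\preceq g^cI$ and put $E=I-g^{-c}D$. Then
$$D^{-1}-g^{-c}\prod_{j=0}^{k-1}\big(I+E^{2^j}\big)=D^{-1}E^{2^k}.$$
The right side has norm at most $g^c\exp(-2^kg^{-2c})$, which is below $\tau$ for some $k=O(\log g)$. The product is a circuit of depth $O(\log g)$ whose matrices have norm $g^{O(1)}$, so part 1 applies. ∎

**Residuals.** Suppose $\|W\|\le2^g$ and $\mathcal W$ has error $\eta\in[\tau,1]$. Let $\mathcal X$ be any routine with $\|\mathcal X(y)\|\le2\|y\|$. The two gates of $[I-WX]$ do not overflow on input $y$, and (1) gives
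$$\big\|[I-WX](y)-\big(y-W\mathcal X(y)\big)\big\|\le(3\sqrt m+2^g+m+2)\,\eta\|y\|\le2^{g+1}\eta\|y\|.\tag{2}$$

**Proof of Lemma 2.** Let $\mathcal X_0=\mathcal X$. Let $\mathcal X_{k+1}$ be the circuit $X+X(I-WX)$, with $\mathcal X_k$ in place of $X$. Write $\epsilon_k$ for the error of $\mathcal X_k$ for $W^{-1}$, and put $\theta=2^{g+1}\eta$.

Assume $\sqrt m\,\epsilon_k\le1$, which rules out overflow in these gates. On input $y$, let $x=\mathcal X_k(y)$ and let $v$ be the computed residual. By (2),
$$\|v\|\le(2^g\epsilon_k+\theta)\|y\|,\qquad\|x+W^{-1}v-W^{-1}y\|\le\theta\|y\|.$$
Apply (1) with $F=W^{-1}$, followed by the bound for a sum. The vector $\mathcal X_{k+1}(y)$ is within
$$\sqrt m\,\epsilon_k(\|v\|+\tau\|y\|)+(m+3)\tau\|y\|$$
of $x+W^{-1}v$. With $a=2\sqrt m\,2^g$, this gives
$$\epsilon_{k+1}\le\sqrt m\,2^g\epsilon_k^2+4\theta\le\max(a\epsilon_k^2,8\theta).$$

We have $a\epsilon_0\le1/2$ and $8a\theta\le1$. By induction, $a\epsilon_k\le\max(2^{-2^k},8a\theta)$, which also maintains the assumption on $\epsilon_k$. For $k=\lceil\log p\rceil$ we get $\epsilon_k\le8\theta=2^{g+4}\eta$. The construction has depth $4k=O(\log g)$, so it is light. ∎

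## C. Proofs for Lemmas 3 and 4

**Proof of Lemma 3.** The identity $A^{-1}=PN_2^{-1}$ and the claims about $N_1$ are immediate. An eigenvalue $a\in[1,K^2]$ of $A$ gives the eigenvalue
$$\phi(a)=\frac a{a+K}+a\Big(1+\frac aK\Big)^{-h}$$
of $N_2$.

If $a>K$, then $\phi(a)\le1+K^22^{-h}=2$, so $\phi(a)$ is not an outlier. If $a\le K$, then $\phi(a)\le1+K$.

For the lower bound, if $a\ge K/h$ the first term is at least $1/(h+1)$. Otherwise the second term is at least $(1+1/h)^{-h}\ge1/3\ge1/(h+1)$. ∎

**Proof of Lemma 4.** Since $K\ge2$, we have $I\preceq W\preceq(1+\frac{K+1}4)I\preceq KI$. The Woodbury identity gives
$$D^{-1}=N^{-1}+SS^T\preceq(h+2)I.$$
Let $V$ be the span of the outlier eigenvectors. Then $N^{-1}\succeq\frac12\Pi_V^\perp$, so the covering property gives $D^{-1}\succeq\frac12m^{-3}I$. ∎

## D. Proof for Lemma 5

We use Theorem II.13 of Davidson and Szarek (2001). It concerns an $a\times a'$ matrix of independent standard Gaussians with $a\ge a'$. For $u\ge0$, each of the events
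$$\sigma_{\max}>\sqrt a+\sqrt{a'}+u,\qquad\sigma_{\min}<\sqrt a-\sqrt{a'}-u$$
has probability at most $e^{-u^2/2}$. We then shorten the seed by the usual limited-independence argument (see Clarkson and Woodruff, 2009).

**Independent entries.** Fix $V$ with $\dim V\le\ell-n/m$. Let $\Gamma$ be an $n\times\ell$ standard Gaussian matrix, and put
$$S_0=\frac\Gamma{8\sqrt n},\qquad Z=\tfrac12\Pi_V^\perp+S_0S_0^T,\qquad s=\frac1{32m},\qquad\lambda=\frac{s^2}8 .$$
We have $\sqrt\ell-\sqrt{\dim V}\ge\sqrt n/(3m)$. Take $u=\sqrt n/(12m)$. Outside an event of probability $q\le2e^{-n/(288m^2)}$,
$$\|S_0\|\le\tfrac12\qquad\text{and}\qquad\|S_0^Tv\|\ge s\|v\|\ \text{ for all }v\in V.$$

Suppose both hold. Write a unit vector as $x=v+v'$, with $v\in V$ and $v'\perp V$. Then $s\|v\|\le\|S_0^Tx\|+\|v'\|/2$, so
$$s\le s\|v\|+s\|v'\|\le\|S_0^Tx\|+\|v'\|.$$
Hence $x^TZx\ge s^2/4=2\lambda$. Also $Z\preceq\frac34I$, so $\|I-Z\|\le1-2\lambda$.

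**Moments.** Let $t$ be the least even integer that is at least $\lambda^{-1}\ln(4n/\xi)$. The hypothesis on $n$ gives $4t\le n$.

We always have $\|I-Z\|\le\max(1,\|S_0\|^2)$. Integrating the tail bound for $\sigma_{\max}$ gives
$$(\mathbb E\|\Gamma\|^{4t})^{1/(4t)}\le\sqrt n+\sqrt\ell+\sqrt{4t}\le4\sqrt n,$$
so $\mathbb E\|I-Z\|^{2t}\le2$. By Cauchy–Schwarz on the exceptional event,
$$\mathbb E\operatorname{tr}\big[(I-Z)^t\big]\le n\big[(1-2\lambda)^t+\sqrt{2q}\,\big].$$

The trace is a polynomial of degree at most $2t$ in the entries of $\Gamma$. The bound therefore remains true when these Gaussians are only $2t$-wise independent. For such entries, Markov's inequality gives
$$\Pr\big(\|I-Z\|>1-\lambda\big)\le n\big[e^{-\lambda t}+\sqrt{2q}\,e^{2\lambda t}\big]\le\xi/2 .$$
The last step uses $n/m^2\ge n^{3/5}$ and $\ln(1/\xi)\le n^{1/5}$. When $\|I-Z\|\le1-\lambda$, we have $Z\succeq\lambda I$ and $\|S_0\|\le\sqrt2$.

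**A finite seed.** Let $\Gamma_{ij}=\Phi^{-1}(U_{ij})$, where $\Phi$ is the Gaussian distribution function. The first $k$ binary digits of the $U_{ij}$ are the values, at distinct points, of a random polynomial of degree less than $2t$ over $\mathbb F_{2^k}$. The remaining digits are independent fair bits, used only in the analysis. The entries of $\Gamma$ are then $2t$-wise independent standard Gaussians.

Put $\omega=\xi/(8n^2)$. With probability at least $1-\xi/2$, every $U_{ij}$ lies in $[\omega,1-\omega]$. On $[\omega/2,1-\omega/2]$ the function $\Phi^{-1}$ is $O(1/\omega)$-Lipschitz. So for some $k=O(\log(n/\xi))$, the first $k$ digits let us compute each entry of $S_0/4$ to within $m^{-3}/(2n)$, in time $\mathrm{poly}(k)$.

Let $S$ be this dyadic approximation. With probability at least $1-\xi$, we have $\|S-S_0/4\|\le m^{-3}$, $\|S\|\le1/2$, and
$$\Pi_V^\perp+SS^T\succeq Z/16-m^{-3}I\succeq(\lambda/16-m^{-3})I\succeq m^{-3}I .$$
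The seed consists of the $2t$ coefficients of the polynomial. ∎

## E. Proof for Theorem 1

Let $\beta_0=O(G)$ if $H=G$, and $\beta_0=G^{-2}$ if $H=1$. Define
$$\beta_i=(1+3/m_i)\beta_{i-1}+g_i^{-2},\qquad T_0=2^{h_0/2+O(\log^2G)},\qquad T_i=2^{O(\log^2g_i)}\,T_{i-1}^2 .$$

**Lemma 6.** *Let $0\le i\le L$ and $n\ge n_0$.*

1. *For every routine $\mathcal A$ and all seeds, $\mathrm{Solve}_i(\mathcal A)$ runs $\mathcal A$ one call at a time. Its cost is at most $T_i$, counting each such call as one. Its memory, excluding that of $\mathcal A$, is at most $\beta_i\big(n+(2^{i+1}-2)n_0\big)$.*
2. *For every $A$ with $I\preceq A\preceq2^{h_i}I$, there is an event $\mathcal E_i(A)$ of probability at least $1-(2^{i+1}-2)\xi$, determined by the seeds of levels at most $i$. On this event, for every routine $\mathcal A$ with error $2^{-p_i}$ for $A$, the routine $\mathrm{Solve}_i(\mathcal A)$ has error $2^{-4g_i}$ for $A^{-1}$.*

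The event in part 2 depends only on the exact matrix. This is needed because the routines passed to a solver may themselves depend on its seeds.

**Proof.** We use induction on $i$ and drop the subscripts from $h,g,p,m$.

**Base case.** If $H=1$, then $I\preceq A\preceq2I$, and part 2 of Lemma 1 gives both claims.

If $H=G$, put $\kappa_0=2^h$ and $\rho=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$. Starting from $x_{-1}=x_0=0$, compute
$$x_{k+1}=x_k+(1-\rho)^2\big(y-\mathcal A(x_k)\big)+\rho^2(x_k-x_{k-1}).$$
Store each iterate in the register format, with a single block and with $6g$ in place of $p$. Since $g\le2G$, three iterates occupy $O(Gn)$ bits.

For each eigenvalue $a\in[1,\kappa_0]$ we can write $1+\rho^2-(1-\rho)^2a=2\rho\cos\vartheta$. Along the corresponding eigenvector, the error $e_k=x_k-A^{-1}y$ satisfies
$$e_{k+1}=2\rho\cos\vartheta\,e_k-\rho^2e_{k-1}+\zeta_k,$$
where $\zeta_k$ collects the rounding error and the error of $\mathcal A$. The impulse response is $\rho^k\sin((k+1)\vartheta)/\sin\vartheta$, whose magnitude is at most $(k+1)\rho^k$. Since $(1-\rho)^{-1}\le\sqrt{\kappa_0}$,
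$$\|e_k\|\le(2k+1)\rho^k\|y\|+\kappa_0\max_{j<k}\|\zeta_j\| .$$

We also have $(k+1)\rho^k\le\sqrt{\kappa_0}$. Induction on $k$ now shows that $\|x_k\|\le4\sqrt{\kappa_0}\|y\|$, that no overflow occurs, and that $\|\zeta_k\|\le2^{1-6g}\|y\|$. After $O(g\sqrt{\kappa_0})\le T_0$ steps, $\|e_k\|\le2^{-4g}\|y\|$.

**Inductive step: cost.** Fix a guess $k$. Let $\mathcal W_1$ and $\mathcal W_2$ be the routines defined in the two uses of Algorithm 1. Apart from $\mathrm{Solve}_{i-1}(\mathcal W_1)$ and $\mathrm{Solve}_{i-1}(\mathcal W_2)$, we use only a bounded number of light constructions.

One run of $\mathcal R$ therefore costs $2^{O(\log^2g)}T_{i-1}$. One run of $\mathcal Y$ has the same bound when calls to $\mathcal R$ count as one. Multiplying the two, and allowing for the tests and the $m$ guesses, gives $T_i$.

**Inductive step: memory.** The sketch sizes satisfy
$$n_0\le\ell_j\le(1+2/m)n,\qquad\ell_1+\ell_2\le(1+3/m)n+2n_0 .\tag{3}$$
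Each construction calls only routines defined before it, one at a time. The call stack therefore contains each construction at most once, and it contains $\mathcal A$ at most once.

The light constructions together hold $O(\log g)$ registers, which is $O(np\log g/m)\le n/g^2$ bits. By induction and (3), the two solvers together hold at most
$$\beta_{i-1}\big(\ell_1+\ell_2+2(2^i-2)n_0\big)\le\beta_{i-1}\big((1+3/m)n+(2^{i+1}-2)n_0\big)$$
bits. Adding the two bounds proves part 1. These bounds also hold for wrong guesses, because overflowing registers are set to zero.

**Inductive step: accepted outputs are accurate.** Suppose $x=\mathcal Y(y)$ passes both tests. By (2) and $A\succeq I$,
$$\|x-A^{-1}y\|\le\|y-Ax\|\le\big(2^{-4g-1}+2^{g+1-p}\big)\|y\|\le2^{-4g}\|y\| .$$

**Inductive step: some guess is accepted.** Let $r,N_1,N_2$ be as in Lemma 3. Fix $k\in\{1,\dots,m\}$ with $(k-1)n/m\le r\le kn/m$. Then $N_j$ has at most $\ell_j-n/m$ outliers. Let $S_j$ be the two sketches, and put $W_j=I+S_j^TN_jS_j$.

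Define $\mathcal E_i(A)$ to be the event that, for $j=1,2$, the sketch $S_j$ covers the outlier space of $N_j$ and $\mathcal E_{i-1}(W_j)$ holds. The matrices $N_j$ depend only on $A$, so by Lemma 5 covering fails with probability at most $2\xi$.

Now condition on a level-$i$ seed for which covering holds. The matrices $W_j$ are then fixed, and Lemma 4 gives $I\preceq W_j\preceq2^{h_{i-1}}I$. The lower seeds are independent of the level-$i$ seed, so the total failure probability is at most
$$2\xi+2(2^i-2)\xi=(2^{i+1}-2)\xi .$$

On $\mathcal E_i(A)$, follow the routines for this guess in the order in which they are defined. The initial error is $2^{-p}$. There are boundedly many applications of Lemmas 1 and 2, and each multiplies the error by $2^{O(g\log g)}$. Their results therefore have error at most $2^{-p/2}$, provided that the hypotheses hold at each step. We check these:

- By Lemmas 3 and 4, all matrices have norm $2^{O(g)}$, and each $D$ has its spectrum in $[g^{-19},g^{19}]$. Repeated squaring computes $R^h$ in depth $O(\log g)$. So Lemma 1 applies.
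- The routine $\mathcal W_j$ has error at most $2^{-p_i/2}\le2^{-p_{i-1}}$. By induction, $\mathrm{Solve}_{i-1}(\mathcal W_j)$ has error $2^{-4g_{i-1}}\le2^{-2g_i}$. So Lemma 2 applies.

By the identities in Lemmas 3 and 4, $\mathcal Y$ has error $2^{-p/2}$ for $A^{-1}$. Its output has norm at most $2\|y\|$ and residual at most $2^{g-p/2}\|y\|$. By (2), it passes both tests. ∎

**Proof of Theorem 1.** If $d<n_0$, pad $A$ with an identity block and $w^*$ with zeros. Write $n=\max(d,n_0)$.

**Access to $A$.** Consider the sequence $g_L,g_L^2,g_L^4,\dots$, stopped at its first term $\bar g\ge\log(\kappa/\epsilon)$. Put $\bar p=\bar g^3$ and $\bar m=\bar g^6$. We have
$$Ax=\nu\big(\nabla f(x/\nu)-\nabla f(0)\big).$$
Evaluate this difference block by block, in a register with one extra digit. This gives a routine $\mathcal A$ with error $2^{-\bar p}$ that uses $2\bar m$ gradient evaluations.

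**Accuracy.** By Lemma 6, with probability at least $0.99$ the routine $\mathrm{Solve}_L(\mathcal A)$ has error $2^{-4g_L}$. Apply Lemma 2 once for each term $g$ of the sequence, with $p=g^3$ and $\eta=2^{-p}$. Each application gives error $2^{g+4-p}\le2^{-p/2}\le2^{-2g^2}$, which is the hypothesis of the next. We end with a routine $\mathcal X$ that has error $2^{-\bar p/2}$ for $A^{-1}$.

Let $y=-\nabla f(0)=Aw^*$, so that $\|y\|\le\kappa$. For each of the $\bar m$ blocks, read that block of $y$ into a register with $\nu=1$, run $\mathcal X$ on it, and stream the result to the host. The host's sum satisfies
$$\|\bar w-w^*\|\le2^{-\bar p}+\sqrt{\bar m}\,2^{-\bar p/2}(\kappa+1)\le\epsilon .\tag{4}$$

**Cost.** We have
$$2^L\le1+\frac{2\log\kappa}H,\qquad2^Lh_0\le\log\kappa+2^L,\qquad g_i\le2^{i+1}G.$$
Unrolling the recursion for $T_i$ gives
$$\log T_L\le2^L\Big(\frac{h_0}2+O(\log^2G)+\sum_{i\ge1}2^{-i}\,O(\log^2g_i)\Big)\le\Big(\frac12+O\Big(\frac{\log^2G}H\Big)\Big)\log\kappa+O(\log^2G).$$
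Along the final refinements, $\log^2g$ grows geometrically. Together with the loops over blocks, they multiply the cost by $2^{O(\log^2\bar g)}$.

**Memory and the choice of parameters.** Since $g_i^2\ge2^iG$, we have $\sum_{i\ge1}g_i^{-2}\le1/G$ and $\prod_{i\ge1}(1+3/m_i)\le2$. Hence $\beta_L\le2\beta_0+2/G$. The final refinements, the routine $\mathcal A$ and the register for $y$ add at most $n/G$ bits. Stored vectors therefore occupy at most
$$(2\beta_0+3/G)\,n+2^{L+1}\beta_Ln_0$$
bits.

Let $C_1$ be a large absolute constant. We choose the parameters as follows:

- If $b\ge C_1G_*$, take $H=G=\lfloor b/C_1\rfloor$.
- Otherwise, take $H=1$ and $G=\max(G_*,\lceil4/b\rceil)$.

In both cases $2\beta_0+3/G\le b$, and the exponent of $\kappa$ above is at most $\gamma(b)$ for large enough $C$. Also $G$, $2^L$ and $g_L$ are $O(\Lambda)$, and $\bar g=O(\Lambda^2)$. This gives the stated number of gradient evaluations. It also shows that the terms involving $n_0$ are $\mathrm{poly}(\Lambda)$.

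**Scalars and time.** By (3), every dimension in the recursion is at most $2n$, so the seeds take $\mathrm{poly}(\Lambda,\log d)$ bits. The call stack has depth $O(2^L\log\bar g)$, and each call on it holds $O(1)$ counters, exponents and single coordinates.

A call receives either its caller's input or one of its caller's registers. The exponent therefore changes by $O(\bar p+\log n)$ from one call to the next. Every scalar has $\mathrm{poly}(\Lambda,\log d)$ digits, and the scalars together take $\mathrm{poly}(\Lambda,\log d)$ bits.

Finally, the work between consecutive calls and returns is $\mathrm{poly}(d,\Lambda)$. The cost counts all calls, so the time bound follows. ∎

## F. Proof for Theorem 2

Use the parameters of Sec E for accuracy $\epsilon/(4+\sigma)$, and let $T$ be the resulting cost bound. Only the two places where gradients are read need to change.

**The right-hand side.** Estimate each block of $y$ from its own $J=1+\lfloor1600\,\bar m\sigma^2/\epsilon^2\rfloor$ samples at $0$. Divide each sample by $-J$, round it, and add it to the register.

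Before rounding, the assembled estimate has mean squared error at most $\bar m\sigma^2/J$. It is therefore within $\epsilon/4$ of $y$ with probability at least $0.99$. Rounding adds at most $J2^{-\bar p}\le\epsilon/4$.

Each partial sum has norm at most $1$ plus the mean norm of its $J$ samples. This bound has expectation at most $1+\kappa+\sigma\le2^{\bar g}$. The probability of any overflow is thus at most $\bar m2^{\bar g-\bar p}\le0.01$.

Outside these two events, (4) holds with $\epsilon/2$ in place of its first term. This step uses $\bar mJ\le\bar m+\Lambda^{O(1)}\sigma^2/\epsilon^2$ samples.

**A reproducible routine for $A$.** Routines must give the same answer when they are rerun. We arrange this with random shifts, an idea of Saks and Zhou (1999).

Put $\omega=1/(400dT)$. Let the random tape assign to each stored vector $x$ an independent shift $u(x)$, uniform on a dyadic grid in $[0,1)$ with spacing in $(\omega/2,\omega]$. Let $\delta$ be the register spacing for $x$ at precision $\bar p$. Define the ideal routine coordinatewise by
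$$\mathcal A(x)_j=\delta\big\lfloor(Ax)_j/\delta+u(x)\big\rfloor .$$
For every tape, this is a deterministic routine with error $2^{-\bar p}$. The analysis of Sec E applies to it and fails with probability at most $0.01$.

In a run with the ideal routine, the shift $u(x)$ is independent of the past when $x$ first occurs. With probability at least $1-3\omega dT\ge0.99$, none of the numbers $(Ax)_j/\delta+u(x)$ in the run lies within $\omega$ of an integer.

The actual routine replaces $Ax$ by $2^{-e}\nabla\tilde f(2^ex)$, read to within $\omega\delta/2$ per coordinate. Before truncation, this estimate has mean squared error at most $4^{-e}(\sigma^2+\kappa^2)$. Take the least integer $e$ with
$$2^e\ge\frac{20\sqrt{T(\sigma^2+\kappa^2)}}{\omega\delta}.$$
This changes only the shared exponent of the query. By Markov's inequality, with probability at least $0.99$ all of the at most $T$ estimates have error at most $\omega\delta/2$ before truncation.

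When both events hold, induction over the calls shows that the actual and ideal runs coincide. The total failure probability is at most $0.05$. The resource bounds hold on every run, because they do not depend on what $\mathcal A$ returns. ∎

## G. Proof for Proposition 3

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. The Hessian of $\psi(x)=x_1\chi(\|x\|^2)$ is bounded independently of $d$. Choose an absolute constant $\theta\in(0,1/4]$ with $\theta\|\nabla^2\psi\|\le1/2$ everywhere.

Put $\rho=2\epsilon/\theta$, $s=\sqrt{\kappa/3}$ and $B=\operatorname{diag}(1,s,\dots,s)$. For $\|a\|\le1/2$, define
$$f_\pm(w)=\|B(w-a)\|^2\pm2\theta\rho^2\,\psi\big(B(w-a)/\rho\big).$$
Then $I\preceq B^2\preceq\nabla^2f_\pm\preceq3B^2\preceq\kappa I$. The minimizers are $a\mp2\epsilon e_1$. They lie in the unit ball and are $4\epsilon$ apart. The two gradients agree outside the ellipsoid $\|B(w-a)\|<\rho$.

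An algorithm with $M$ bits can name at most $2^{M+1}$ query points. Suppose that $2^{M+1}\rho^ds^{1-d}<2^{-d}$. Comparing volumes gives a center $a$ with $\|a\|\le1/2$ whose ellipsoid contains none of these points. The output then has the same distribution under $f_+$ and $f_-$, so it cannot be correct with probability $0.9$ for both. Therefore
$$M+1\ge(d-1)\log s+d\log\frac1{2\rho}=\frac{d-1}2\log\kappa+d\log\frac1\epsilon-O(d).\qquad∎$$
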